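# The Capacity of Multi-Head Attention in Bits: Heads, Context Length and Softmax Saturation

Claude

*Autonomous unpublished manuscript*

## Abstract

How many labels can one attention layer memorize? We determine the answer, including the leading constant, for binary labels on Gaussian queries that attend to a shared context. Consider $H$ heads, embedding dimension $d$, context size $n=o(d)$, a slowly growing head dimension $d_h$, and attention logits of standard deviation at most $\beta$. Memorization has a sharp threshold at
$$Hdd_h\,\log_2\min\{\beta,\ \sqrt{H\beta},\ Hn\}$$
examples. Below it, with high probability, every labeling can be memorized with inverse-polynomial margin. Above it, almost none can, even with a far smaller margin. Capacity is therefore superlinear in the number of heads and logarithmic in the context size, and reaching it requires very large logits in almost every head. We also bound the capacity on arbitrary data, and show that attention can outperform two-layer ReLU networks of the same size by an unbounded factor.

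## 1 Introduction

The amount of information that a Transformer can store is often measured by fitting random discrete labels and reporting bits per parameter. Some studies find a constant [1], while others find that it grows with the model [3]. A theory of this quantity should say which parts of the architecture determine it.

Mahdavi, Liao and Thrampoulidis [13] began the study of memorization in a single multi-head attention (MHA) layer. Under linear independence assumptions, they proved that it fits $H(\min(n,d_h)-1)+1$ examples. Each of their heads serves a few examples and has a saturated softmax on the others. They also ran classification experiments with random queries and a shared context. Accuracy improved with both $H$ and $n$, and layers trained to their limit were mostly saturated. They left general upper bounds open.

Those experiments raise three questions. What is the true capacity? Why should a longer context help, when it adds no weights? Is saturation a convenience of the construction, or is it needed? We answer all three for Gaussian queries and binary labels. Our contributions are as follows.

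- **A sharp threshold.** Each query weight stores $(1+o(1))\log_2(Hn)$ bits. The threshold for fitting all labelings coincides with the threshold for fitting a random one.
- **The price of avoiding saturation.** With logits of scale $\beta$, the number of bits becomes $\log_2\min\{\beta,\sqrt{H\beta},Hn\}$. At full capacity, almost every head has logit scale at least about $Hn^2$.
- **A separation from ReLU networks.** The $\log_2 n$ bits gained from the context are unavailable to two-layer ReLU networks.
- **A general upper bound.** At polynomial margins, no dataset improves the order of the capacity, whatever the size of the key and query weights.

## 2 Related Work

**Memorization in Transformers.** Following [13], Dana et al. [6] stored $Hd_h+d$ token associations at any context size. Nichani et al. [17] stored a number of facts proportional to the parameter count, up to logarithmic losses. Madden et al. [12] found the order of the parameter count needed to fit real-valued next-token distributions. Deep Transformers with feed-forward blocks need only about $\sqrt T$ parameters for $T$ discrete labels [10].

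The closest result is by Yang, Srebro and Li [24]. They give nearly matching bounds, with unspecified constants, on the VC dimension of hard-attention Transformers, including a factor logarithmic in the context size. Their lower bound uses a designed architecture with feed-forward blocks, and designed inputs whose context lists label patterns. We treat one softmax layer on random inputs, and obtain both the constant and the dependence on the logit scale.

**Capacity of fully connected networks.** Baum [4] memorized points by placing them in thin slabs. Counting limits a width-$k$ threshold network to about $\log_2k$ labels per weight [15]. This order is attained on designed inputs [19], and replica calculations predict that parity machines attain it on random inputs [16]. Sontag [20] showed that shattering *every* set in general position allows only a constant number of labels per weight. Our statements hold with high probability, so they do not conflict with his.

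**Techniques that we borrow.** The lower bound uses Baum's slabs and convex keys of the kind used for lookup in [24]. It also uses periodic units [5], Gaussian smoothing modulo a lattice [14], soft covering [9, 23], successive encoding as in sparse regression codes [21], and Lautemann's random shifts [11]. The upper bounds use sign-pattern counting [8, 22] and the ghost-sample argument [2].

## 3 Problem Setup

**Notation.** Put $[n]=\{1,\dots,n\}$, $\ell=\ln d$ and $P=Hdd_h$, the number of query weights. We let $d\to\infty$ with $n,d_h\le d$ and $H$ at most a fixed power of $d$. Constants may depend on that power. "With high probability" (w.h.p.) means with probability tending to one.

An example consists of a context $E_t\in\mathbb R^{n\times d}$, a query $q_t\in\mathbb R^d$ and a label $y_t\in\{\pm1\}$, for $t\in[T]$. We use the layer of [13] with scalar output:
$$f(E,q)=\sum_{h=1}^H (Ev_h)^\top\operatorname{Softmax}\big(EW_{K,h}W_{Q,h}^\top q\big).$$
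Here $W_{K,h},W_{Q,h}\in\mathbb R^{d\times d_h}$. The vector $v_h\in\mathbb R^d$ is the product of the value, output and read-out weights of head $h$.

**Definition 1 (Memorization).** The layer memorizes $y$ with margin $\gamma\in(0,1]$ if $\sum_h\|E_tv_h\|_\infty\le1$ and $y_tf(E_t,q_t)\ge\gamma$ for every $t$.

**Definition 2 (Logit scale).** The logit scale $\beta_h$ of head $h$ is the largest Euclidean norm of a row of any $E_tW_{K,h}W_{Q,h}^\top$, or $1$ if that is larger.

For a standard Gaussian query, these row norms are the standard deviations of the logits. We use $\beta_h$ to measure how far the softmax is driven toward saturation.

## 4 Main Results

Our data model is a Gaussian version of the one in the main experiments of [13].

**Assumption 1.** All examples share one context $E$, of rank $n$.

**Assumption 2.** The queries are independent with law $\mathcal N(0,I_d)$.

Under Assumption 1, $E$ has a right inverse. The possible heads are then exactly the functions
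$$q\mapsto a^\top\operatorname{Softmax}(Aq),\qquad a\in\mathbb R^n,\quad A\in\mathbb R^{n\times d},\quad\operatorname{rank}A\le d_h.\tag{1}$$
We call $a_i$ the value of token $i$. For $\beta\in[1,\infty]$, define
$$\Lambda(\beta)=\min\{\beta,\ \sqrt{H\beta},\ Hn\}.$$

**Theorem 1.** *There is a constant $C_0$ with the following property. Let Assumptions 1 and 2 hold, and fix $c,\varepsilon>0$. Suppose that*
$$d^c\le n=o(d),\qquad d_h\to\infty,\qquad d_h=d^{o(1)},\qquad H\ge\ell^{150},\qquad d^c\le\beta\le\infty,$$
*and that $\exp(-d^{o(1)})\le\gamma\le d^{-C_0}$. Consider layers whose logit scales are at most $\beta$, and put*
$$T^*=Hdd_h\log_2\Lambda(\beta).$$

*(a) If $T\le(1-\varepsilon)T^*$, then w.h.p. all $2^T$ labelings can be memorized with margin $\gamma$.*

*(b) If $T\ge(1+\varepsilon)T^*$, then w.h.p. at most a fraction $2^{-\varepsilon T^*/2}$ of the labelings can be memorized with margin $\gamma$.*

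The theorem has three regimes.

| Logit scale | Bits per query weight |
|---|---|
| $\beta\le H$ | $\log_2\beta$ |
| $H\le\beta\le Hn^2$ | $\tfrac12\log_2(H\beta)$ |
| $\beta\ge Hn^2$ | $\log_2(Hn)$ |

In particular, the context size enters the leading term only when the softmax is sharp enough to use it. Without a restriction on the logits, $T^*$ exceeds the guarantee of [13] by a factor of about $d\log_2(Hn)$.

### 4.1 Proof of Theorem 1

The proof has two steps, and each holds under weaker conditions than the theorem.

*Step 1. Storing the labels.*

**Proposition 1.** *Let Assumptions 1 and 2 hold, with $d_h\ge3$ and $\min\{H,\ n/d_h,\ \beta/d_h^2\}\ge\ell^{150}$. Put*
$$\Lambda_-=\min\{\beta/d_h^2,\ \sqrt{H\beta}/d_h,\ Hn/d_h\}.$$
*There are constants $C,C_0$ such that, if*
$$T\le Hd(d_h-2)(\log_2\Lambda_--C\ln\ell),$$
*then w.h.p. every labeling is memorized with margin $d^{-C_0}$ by a layer with logit scales at most $\beta$.*

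We outline the proof here and give it in Appendix A. A head selects one of $d_h-2$ projections of the query and applies a periodic comb to it. The comb has about $m$ teeth, which cover a fraction $p$ of the line. The direction of projection then matters to relative precision $p/m$, so it can carry $d\log_2(m/p)$ bits.

Three constraints apply, up to factors of $d_h$ and $\ell$:

- Teeth use tokens, so $m\lesssim n$.
- Every example must meet a tooth in some head, so $1/p\lesssim H$.
- The softmax must resolve the teeth, so $m^2/p\lesssim\beta$.

The largest feasible value of $m/p$ is $\Lambda(\beta)$.

The main difficulty is to use all of these bits. We draw a random layer and generate labels from it through a martingale that spreads the information evenly over the heads. We then prove that these labels are close to uniform in total variation. Random sign flips extend the conclusion to all labelings, and a few spare heads remove the remaining errors.

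*Step 2. Counting the labelings.*

**Proposition 2.** *Let Assumptions 1 and 2 hold, with $n=o(d)$, $d_h=d^{o(1)}$, $\gamma\ge\exp(-d^{o(1)})$ and $T=O(P\ell)$. Fix $\varepsilon>0$. W.h.p. the following holds for all $\bar\beta_1,\dots,\bar\beta_H\in[1,\infty]$. The number $N$ of labelings memorized with margin $\gamma$ by layers with $\beta_h\le\bar\beta_h$ for every $h$ satisfies*
$$\log_2N\le dd_h\sum_h\log_2\Lambda(\bar\beta_h)+\varepsilon P\log_2d.$$

The proof is in Appendix B. Along a line, the largest logit of a head is a convex, $\beta$-Lipschitz function with at most $n$ pieces. Below the scale $1/\Lambda(\beta)$, such a function is nearly affine around all but a fraction $1/H$ of the points. It therefore suffices to describe the query weights to that precision. The finer information enters through polynomials of low degree and adds few labelings.

*Conclusion.* In the setting of the theorem, $\Lambda(\beta)\ge d^{c/2}$ and $\Lambda_-\ge\Lambda(\beta)/d_h^2$. The bound in Proposition 1 is therefore $(1-o(1))T^*$, which proves (a). For (b), apply Proposition 2 to the first $\lceil(1+\varepsilon)T^*\rceil$ examples, with $\varepsilon c/4$ in place of $\varepsilon$. At most $2^{(1+\varepsilon/2)T^*}$ of their labelings can be memorized. ∎

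### 4.2 Necessity of saturation

**Corollary 1.** *In the setting of Proposition 2, let the labels be uniform and independent of the queries. W.h.p. every layer that memorizes them with margin $\gamma$ satisfies*
$$\frac1H\sum_h\log_2\Lambda(\beta_h)\ge\frac TP-\varepsilon\log_2d.$$

*Proof.* Round each $\beta_h$ up to a power of two, or to $\infty$ if it exceeds $Hn^2$. This at most doubles $\Lambda(\beta_h)$ and leaves $O(\ell)^H=2^{o(P)}$ possible profiles. Apply Proposition 2 to each profile with $\varepsilon/2$. Together, the layers that violate the inequality memorize at most $2^{T-(\varepsilon/2)P\log_2d+O(P)}=o(2^T)$ labelings. ∎

Suppose that $T=(1-o(1))P\log_2(Hn)$. A head with $\beta_h\le Hn^2d^{-\theta}$ has $\Lambda(\beta_h)\le Hn\,d^{-\theta/2}$, and no head exceeds $Hn$. So for every fixed $\theta>0$, all but $o(H)$ heads have $\beta_h>Hn^2d^{-\theta}$. This holds however the layer was trained.

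At the other extreme, logit scales of $d^{o(1)}$ allow only $o(P\ell)$ random labels. In the setting of Theorem 1, this is a vanishing fraction of the capacity.

### 4.3 Comparison with two-layer ReLU networks

Mahdavi et al. showed that attention is at least as powerful as a two-layer ReLU network of comparable size. In our setting the advantage can be unbounded.

A shared context only shifts the biases of such a network, so its effective input is $q$. Let its width be $k$, put $W=k(d+1)$, and suppose that it realizes all labelings of $T=\alpha W$ points, with $\alpha\ge2$. By the standard count for halfspaces [2], there are at most $(e\alpha k)^W$ activation patterns. Given a pattern, the output is linear in $W+1$ quantities, which gives at most $(e\alpha)^{2W}$ labelings. Hence $\alpha\le\log_2k+3\log_2(e\alpha)$, and so $\alpha\le(1+o(1))\log_2k$.

Width $k=3Hd_h$ gives at least as many effective weights as the attention layer has. By Theorem 1 with $\beta=\infty$, attention memorizes more examples by a factor of at least
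$$\Big(\frac13-o(1)\Big)\frac{\log(Hn)}{\log(Hd_h)}.$$
For polylogarithmic $H$ and $d_h$, this factor is $\Omega(\log d/\log\log d)$.

### 4.4 Beyond the assumptions

Proposition 1 uses Assumption 1 only through (1). It therefore holds for different contexts $E_t$ that have a common right inverse. This happens when the tokens are content vectors plus positional encodings, and the encodings are linearly independent modulo the span of all content vectors.

In the other direction, the next bound needs no assumption on the data. Its proof is in Appendix C.

**Proposition 3.** *Let the contexts, queries and logit scales be arbitrary. If every labeling can be memorized with margin $\gamma$, then*
$$T=O\big(Hdd_h\log(HnL)\big),\qquad L=\lceil\ln(100n/\gamma)\rceil.$$

Take $H\ge d^c$, $\beta=\infty$ and $\gamma=d^{-C_0}$. Propositions 1 and 3 give capacity $\Theta(Hdd_h\log(Hn))$ for the whole range $3\le d_h\le n/\ell^{150}$. They also show that Gaussian queries with a shared context are within a constant factor of the most favorable dataset.

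## 5 Conclusion and Discussion

We determined how many binary labels an attention layer stores on Gaussian queries with a shared context. The number of bits per query weight is set jointly by the heads, the context size and the logit scale.

The result has several limits. It is asymptotic, and we have not optimized the large logarithmic factors. For fixed $d_h\ge3$, our bounds differ by the factor $1-2/d_h$. The leading constant remains open when $d_h$ is a power of $d$, as do the cases of a bounded number of heads and of independent random contexts. Our converses need a positive margin, although it may be smaller than any inverse polynomial. Finally, the lower bound is an existence proof. We do not know how much of this capacity an efficient algorithm can reach.

## References

[1] Z. Allen-Zhu and Y. Li. Physics of language models: Part 3.3, knowledge capacity scaling laws. ICLR, 2025.

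[2] M. Anthony and P. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.

[3] A. Basareh, R. Sanjay, D. de Mello and A. Saparov. How much information can we fit inside a Transformer? arXiv:2610.34553, 2026.

[4] E. Baum. On the capabilities of multilayer perceptrons. *J. Complexity*, 1988.

[5] M. Benedetti et al. Overlap gap and computational thresholds in the square wave perceptron. 2025.

[6] L. Dana, M. S. Pydi and Y. Chevaleyre. Memorization in attention-only Transformers. AISTATS, 2025.

[7] K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.

[8] P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.

[9] T. S. Han and S. Verdú. Approximation theory of output statistics. *IEEE Trans. Inf. Theory*, 1993.

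[10] T. Kajitsuka and I. Sato. On the optimal memorization capacity of Transformers. ICLR, 2025.

[11] C. Lautemann. BPP and the polynomial hierarchy. *Inf. Process. Lett.*, 1983.

[12] L. Madden, C. Fox and C. Thrampoulidis. Next-token prediction capacity: general upper bounds and a lower bound for Transformers. *IEEE Trans. Inf. Theory*, 2025.

[13] S. Mahdavi, R. Liao and C. Thrampoulidis. Memorization capacity of multi-head attention in Transformers. ICLR, 2024.

[14] D. Micciancio and O. Regev. Worst-case to average-case reductions based on Gaussian measures. *SIAM J. Comput.*, 2007.

[15] G. Mitchison and R. Durbin. Bounds on the learning capacity of some multi-layer networks. *Biol. Cybern.*, 1989.

[16] R. Monasson and R. Zecchina. Weight space structure and internal representations. *Phys. Rev. Lett.*, 1995.

[17] E. Nichani, J. D. Lee and A. Bietti. Understanding factual recall in Transformers via associative memories. ICLR, 2025.

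[18] H. Rosenthal. On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel J. Math.*, 1970.

[19] A. Sakurai. Tighter bounds of the VC-dimension of three-layer networks. World Congress on Neural Networks, 1993.

[20] E. Sontag. Shattering all sets of $k$ points in "general position" requires $(k-1)/2$ parameters. *Neural Comput.*, 1997.

[21] R. Venkataramanan, T. Sarkar and S. Tatikonda. Lossy compression via sparse linear regression: computationally efficient encoding and decoding. *IEEE Trans. Inf. Theory*, 2014.

[22] H. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. AMS*, 1968.

[23] A. Wyner. The common information of two dependent random variables. *IEEE Trans. Inf. Theory*, 1975.

[24] C. Yang, N. Srebro and Z. Li. Tight sample complexity of Transformers. COLT, 2026. arXiv:2606.09731.

## A Proof of Proposition 1

Throughout, $d$ is large. A quantity is *negligible* if it is $O(d^{-k})$ for every fixed $k$. Symbols introduced in an appendix are local to it.

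### A.1 Parameters

Put $\kappa=\ell^{-8}$, $G=d_h-2$, $J=\lceil\ell^{14}\rceil$, $D=d-2J$ and $\beta'=\kappa^6\beta/G^2$. Define
$$\frac1p=\min\{\kappa^{11}H,\ \kappa^6\beta'\},\qquad m=\Big\lfloor\min\Big\{\frac n{10G},\ \sqrt{p\beta'}\Big\}\Big\rfloor,\qquad\omega=\frac{\kappa m}\ell.$$
The hypotheses give $m\ge\kappa^{-2}$ and
$$\frac{\kappa^{-11}}H\le p\le\kappa^6,\qquad\omega\ge\ell^7,\qquad\frac{G^2m^2}{\kappa^6p}\le\beta,\qquad\frac{\Lambda_-}{\ell^{O(1)}}\le\frac\omega p\le Hn.\tag{2}$$

Let $\rho=p/\kappa^6$ and $R=(D-1)\ln(\omega/2\rho)$. Since examples can be deleted, it suffices by (2) to treat
$$T=\lfloor(1-3/\ell)\,HG(R-2d)/\ln2\rfloor.$$
Finally, put $\iota=G(R-2d)/T$ and $\delta=\sqrt{\ell/H}$. We have $3d\le R=O(d\ell)$ and
$$\delta/\sqrt p\le\kappa^5,\qquad T\delta^2/G\le d/\kappa.\tag{3}$$

Split each query into $J$ blocks in $\mathbb R^2$ and one block $x\in\mathbb R^D$. Until Section A.5 we use only $x$ and one two-dimensional block $w$.

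### A.2 A head that computes a comb

Define $g(s)=(-1)^k$ if $|s-k-\frac12|\le p/2$ for some integer $k$, and $g(s)=0$ otherwise. This function is odd and has period two. If $s$ is uniform modulo two, then $\xi=g(s)/\sqrt p$ takes each of the values $\pm p^{-1/2}$ with probability $p/2$, and is zero otherwise. We call independent variables with this law *ideal*.

A *random direction* is a vector $u\sim\mathcal N(0,\omega^2I_D/D)$.

**Claim 1 (Smoothing).** *Let $k\le D/4$. With probability at least $1-e^{-D/32}$, independent standard Gaussian vectors $x_1,\dots,x_k\in\mathbb R^D$ have Gram matrix $\succeq(D/16)I$. Fix any vectors with this property and any numbers $0<|b_i|\le\ell$. For a random direction $u$, put $s_i=u\cdot x_i/b_i$. Then*
$$\Big|\mathbb E_u\prod_ig(s_i)\Big|\le e^{-k\ell^2},$$
*and the residues of the $s_i$ modulo two are within total variation $ke^{-\ell^2}$ of independent uniform variables.*

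*Proof.* The least singular value of a $D\times k$ Gaussian matrix is below $\sqrt D-\sqrt k-s$ with probability at most $e^{-s^2/2}$ [7]. Taking $s=\sqrt D/4$ proves the first statement.

The covariance of $(s_i)$ is at least $\omega^2/(16\ell^2)\,I\succeq\ell^2I$. So $(s_i)$ is the sum of a Gaussian vector and an independent $\mathcal N(0,\ell^2I)$ vector. Condition on the former. The coordinates become independent. By its Fourier series, the density of each one modulo two is uniform up to relative error $2\sum_{j\ge1}e^{-\pi^2j^2\ell^2/2}\le e^{-\ell^2}$. Both conclusions follow. ∎

**The gate.** Let $c_j=(\cos(\pi j/G),\sin(\pi j/G))$ for $j\in[G]$. The *group* $j(w)$ is the index that maximizes $|c_j\cdot w|$. Put $b(w)=c_{j(w)}\cdot w$.

Write the angle between $w$ and the nearest vector $\pm c_j$ as $(1-\phi)\pi/(2G)$. Then $\phi$ is uniform on $[0,1]$ and independent of $\|w\|$. Call $w$, and its example, *regular* if $\phi\|w\|\ge\kappa$ and $\|w\|\le\ell$. Since $\mathbb E\|w\|^{-1}<\infty$, regularity fails with probability $O(\kappa)$.

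For regular $w$ we have $\kappa\le|b(w)|\le\ell$. Moreover, the largest of the $2G$ numbers $\pm c_j\cdot w$ exceeds the others by at least
$$2\|w\|\sin\frac\pi{2G}\,\sin\frac{\phi\pi}{2G}\ge\frac{2\kappa}{G^2}.\tag{4}$$

**The head.** Let $\theta_1<\theta_2<\cdots$ be the positive jump points of $g$, and put $\Theta_i=\theta_1+\dots+\theta_{|i|}$. The jumps cut $[-m,m]$ into pieces, which we number from $-2m$ to $2m$. For $|s|\le m$, the concave sequence $i\mapsto is-\Theta_i$ is largest at the piece containing $s$. Its lead there is at least the distance from $s$ to the nearest jump.

Put $\Gamma=5G^2m^2\ell/\kappa$ and $B=\ell^2/(\kappa^4p)$. Given directions $u_1,\dots,u_G$, use one token for each triple $(j,\sigma,i)$ with $j\in[G]$, $\sigma=\pm1$ and $|i|\le2m$. Its value is the value of $g$ on piece $i$, and its logit is
$$B\sigma\big[(\Gamma-\Theta_i)\,c_j\cdot w+i\,u_j\cdot x\big].$$
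This takes $2G(4m+1)\le n$ tokens. The other tokens get logit and value zero.

The logits are combinations of $G+2=d_h$ linear forms, so this is a head of the form (1). If every $\|u_j\|\le2\omega$, its logit scale is at most $2B\Gamma\le\beta$, by (2).

The output has two symmetries. Negating all the $u_j$ exchanges tokens $(j,\sigma,i)$ and $(j,\sigma,-i)$. Negating $w$ exchanges $(j,\sigma,i)$ and $(j,-\sigma,-i)$. Each operation therefore negates the output.

Take $M\le H$ such heads, with directions $u_{h,j}$ and outputs $o_h$. For weights with $\sum_h\delta_h^2=1$, define
$$F=\sum_h\frac{\delta_ho_h}{\sqrt p},\qquad\xi_h=\frac1{\sqrt p}\,g\Big(\frac{u_{h,j(w)}\cdot x}{b(w)}\Big),\qquad S=\sum_h\delta_h\xi_h.\tag{5}$$

**Claim 2.** *For independent random directions and a Gaussian query, $\Pr(|F-S|>\kappa)=O(\kappa)$.*

*Proof.* Fix a regular $w$ and an $x$ with $\sqrt D/4\le\|x\|\le2\sqrt D$. Consider one head, and let $s=u_{j(w)}\cdot x/b(w)$. Except with negligible probability, $|u_j\cdot x|\le\omega\ell$ for all $j$. In that case $|s|\le m$, and every token has $|\Theta_ic_j\cdot w|+|iu_j\cdot x|\le4m^2\ell$.

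The tokens with $(j,\sigma)=(j(w),\operatorname{sign}b)$ have logits $B|b|(\Gamma+is-\Theta_i)$. By (4), all other tokens trail the one with $i=0$ by more than $\ell^2$. If $s$ is at least $\kappa^3p$ from every jump, then the token of the piece containing $s$ leads by at least $B\kappa^4p=\ell^2$. The output is then $g(s)$ up to a negligible error.

By Claim 1, $s$ is closer than this to a jump with probability $O(\kappa^3p)$. Thus $\mathbb E(o_h-\sqrt p\,\xi_h)^2=O(\kappa^3p)$. Given the query, these errors are independent across heads, and they have mean zero by the first symmetry. So $\mathbb E(F-S)^2=O(\kappa^3)$, and Chebyshev's inequality finishes the proof. ∎

### A.3 Spreading one bit evenly over the heads

Let $\mathrm{kl}(\mu)=\frac{1+\mu}2\ln(1+\mu)+\frac{1-\mu}2\ln(1-\mu)$. This function is convex on $[-1,1]$, with values in $[0,\ln2]$.

**Claim 3.** *Let $\xi_1,\xi_2,\dots$ be ideal. There are an integer $M\le H-H/\ell$, deterministic weights $\delta_h\in(0,\delta]$ with $\sum_{h\le M}\delta_h^2=1$, and a martingale*
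$$\mu_0=0,\qquad\mu_h=\mu_{h-1}+\alpha_h(\xi_1,\dots,\xi_{h-1})\,\xi_h,$$
*with the following properties.*

1. *Always, $|\alpha_h|\le\delta/\kappa$ and $|\mu_h|\le1-\kappa$.*
2. *For each $h$, $0\le\mathbb E\,\mathrm{kl}(\mu_h)-\mathbb E\,\mathrm{kl}(\mu_{h-1})\le\iota$.*
3. *If a sign $y$ has conditional mean $\mu_M$, then $\Pr(y\sum_h\delta_h\xi_h\le2\kappa)=O(\kappa)$.*

*Proof.* Choose a smooth, odd, nondecreasing function $\chi$ that equals $0$ on $[0,2\kappa]$ and $1$ on $[4\kappa,\infty)$. We can arrange that $|\chi'|\le1/\kappa$ and $|\chi^{(i)}|=O(\kappa^{-i})$ for $i\le4$. With $Z$ standard Gaussian, put
$$V(s,\tau)=\mathbb E\,\chi(s+\sqrt{1-\tau}\,Z).$$
Then $V_\tau=-V_{ss}/2$ and $V(0,0)=0$. The derivatives of $V$ in $s$ obey the same bounds as those of $\chi$.

Write $S_h=\sum_{i\le h}\delta_i\xi_i$ and $\tau_h=\sum_{i\le h}\delta_i^2$, and define
$$N_h=\sum_{i\le h}V_s(S_{i-1},\tau_{i-1})\,\delta_i\xi_i.$$
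Let $\mu$ be $N$ stopped when its absolute value first reaches or exceeds $1-2\kappa$. By (3), the jumps are at most $\kappa^4$. This gives property 1.

Choose the weights in order. Let $\delta_h$ be the largest number not exceeding $\min(\delta,\sqrt{1-\tau_{h-1}})$ for which property 2 holds, and stop when $\tau_h=1$. The increment in property 2 is nonnegative by Jensen's inequality. It is also continuous in $\delta_h$ and vanishes at zero. Hence each step but the last either has $\delta_h=\delta$ or increases $\mathbb E\,\mathrm{kl}(\mu_h)$ by exactly $\iota$. Therefore
$$M\le\ln2/\iota+\delta^{-2}+1\le H-H/\ell.$$

For property 3, Taylor expansion gives
$$V(S_h,\tau_h)-V(S_{h-1},\tau_{h-1})=N_h-N_{h-1}+\tfrac12V_{ss}(S_{h-1},\tau_{h-1})\,\delta_h^2(\xi_h^2-1)+r_h,$$
where $|r_h|=O\big(\kappa^{-3}\delta_h^3(|\xi_h|^3+|\xi_h|)+\kappa^{-4}\delta_h^4\big)$. Since $\mathbb E|\xi_h|^3=p^{-1/2}$, (3) gives $\sum_h\mathbb E|r_h|=O(\kappa)$. The terms containing $V_{ss}$ are martingale differences, with total variance $O(\kappa^{-4}\delta^2/p)=O(\kappa^6)$. Summing over $h$ yields
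$$\mathbb E|\chi(S_M)-N_M|=O(\kappa).$$

By the Berry–Esseen theorem, $\Pr(|S_M|\le4\kappa)=O(\kappa)$. Since $|\mu_M|\ge\min(1-2\kappa,|N_M|)$, it follows that $\mathbb E|\mu_M|\ge1-O(\kappa)$. Optional stopping now gives
$$\mathbb E[y\chi(S_M)]\ge\mathbb E[\mu_MN_M]-O(\kappa)=\mathbb E\mu_M^2-O(\kappa)\ge1-O(\kappa).$$
Finally, $y\chi(S_M)$ is always at most $1$, and is at most $0$ when $yS_M\le2\kappa$. This proves property 3. ∎

### A.4 Planted labels are almost uniform

Use these weights in (5). Draw all the directions $u_{h,j}$ at random, independently of each other and of the queries. For a regular example $t$, let $\xi_{t,h}$ be given by (5), and let $\mu_{t,h}$ be the function $\mu_h$ of Claim 3 evaluated on $\xi_{t,1},\dots,\xi_{t,h}$. For an irregular example, put $\mu_{t,h}=0$. In the *planted model*, the labels are conditionally independent with means $\mu_{t,M}$.

Applying Claim 1 to each direction gives the following fact.

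> **(I)** Given the $w_t$, the variables $\xi_{t,h}$ of any fixed number of regular examples are jointly within negligible total variation of ideal variables.

**Claim 4.** *The planted law of $(w_t,x_t,y_t)_{t\le T}$ is within negligible total variation of the law with independent uniform labels.*

*Proof.* We start from uniform labels and process the pairs $(h,j)$ in lexicographic order. Step $(h,j)$ changes the label mean of each example in group $j$ from $\mu_{t,h-1}$ to $\mu_{t,h}$. There are polynomially many steps, so it suffices to give one negligible bound that holds for every step.

Fix a step and write $u=u_{h,j}$. Given the earlier directions, the examples are i.i.d. under the old law. The likelihood ratio of the new law, given $u$, is
$$\mathcal L_u=\prod_{t:\,j(w_t)=j}\frac{1+y_t\mu_{t,h}}{1+y_t\mu_{t,h-1}}.$$
Put $Z=\mathbb E_u\mathcal L_u$ and
$$\widetilde Z=\mathbb E_u\big[\mathcal L_u\,\mathbf 1\{\|u\|\ge\omega/2,\ \mathcal L_u\le e^{R-d}\}\big].$$
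Let $\mathbb E_0$ average over the earlier directions and the old law, and put $\epsilon_0=1-\mathbb E_0\widetilde Z$. The total variation of the step is at most
$$\mathbb E_0|Z-1|\le\epsilon_0+\big(\mathbb E_0\widetilde Z^2-1+2\epsilon_0\big)^{1/2}.\tag{6}$$

*Step 1. The truncation is harmless.* The number $\epsilon_0$ is the probability, under the new law, that the indicator vanishes. The event $\|u\|<\omega/2$ has negligible probability.

Write $\ln\mathcal L_u=\sum_{t\le T}\lambda_t$, where $\lambda_t=0$ unless example $t$ is regular and in group $j$. By property 1, $|\lambda_t|\le\delta|\xi_{t,h}|/\kappa^2\le1$.

Suppose first that the $\xi_{t,h}$ were ideal. The $\lambda_t$ would then be i.i.d. For a regular example in group $j$, the martingale property shows that the mean of $\lambda_t$ is the increment in property 2. Each group has probability $1/G$, so
$$T\,\mathbb E\lambda_t\le T\iota/G=R-2d,\qquad T\,\mathbb E\lambda_t^2\le\frac{T\delta^2}{G\kappa^4}\le\frac d{\kappa^5}.$$
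By Rosenthal's inequality [18], the $k$-th moment of the sum about this mean is $O((d/\kappa^5)^{k/2})$ for each fixed even $k$.

This moment expands into $T^k$ bounded terms, each involving at most $k$ examples. By (I), the same bound therefore holds for the actual variables. Markov's inequality gives $\Pr(\ln\mathcal L_u>R-d)=O((d\kappa^5)^{-k/2})$ for every such $k$. Thus $\epsilon_0$ is negligible.

*Step 2. Near pairs.* Expand $\widetilde Z^2$ using two independent directions $u,u'$. Call the pair *near* if $u'$ is within distance $\rho$ of the line $\mathbb Ru$. Bounding the Gaussian density on a ball of dimension $D-1$ gives
$$\Pr_{u'}(\text{near})\le\Big(\frac\rho\omega\sqrt{\frac{eD}{D-1}}\Big)^{D-1}\le e^{-R}.$$
Now use $\mathbb E_0\mathcal L_u=1$ and the truncation $\mathcal L_{u'}\le e^{R-d}$. Near pairs contribute at most $e^{-d}$ to $\mathbb E_0\widetilde Z^2$.

*Step 3. The other pairs.* Fix the earlier directions and a vector $u$ with $\|u\|\ge\omega/2$. Summing over the labels shows that $\mathcal L_u\mathcal L_{u'}$ has mean $(1+\Phi)^T$ under the old law, where
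$$\Phi=\mathbb E_{w,x}\Big[\mathbf 1\{w\text{ regular},\,j(w)=j\}\,\frac{\alpha_h^2}{p(1-\mu_{h-1}^2)}\;g\Big(\frac{u\cdot x}b\Big)g\Big(\frac{u'\cdot x}b\Big)\Big].$$
The fraction in this expression is at most $\delta^2/(\kappa^3p)\le1$, and it does not depend on $u'$. We bound $\Phi$ in two ways.

The first bound holds for every pair that is not near. The sum of a unimodal density over a translate of $\mathbb Z$ is at most one plus its maximum. So a Gaussian variable of standard deviation $\sigma$ lies in the support of $g$ with probability at most $p(1+1/\sigma)$. Fix a regular $w$. Then $u\cdot x/b$ has standard deviation at least $1$. Conditionally on it, $u'\cdot x/b$ has standard deviation at least $\rho/\ell$. Both lie in the support of $g$ with probability at most $2p^2(1+\ell/\rho)\le\kappa^5p$. By (3),
$$T|\Phi|\le\frac{T\delta^2}{G\kappa^3}\,\kappa^5\le\kappa d.\tag{7}$$

The second bound holds for most $u'$. Take an even $k\in[D/\ell^2,2D/\ell^2]$, and write $\Phi^k$ as an expectation over $k$ independent examples. Averaging over $u'$ first, Claim 1 gives
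$$\mathbb E_{u'}\Phi^k\le e^{-k\ell^2}+e^{-D/32}\le2e^{-D/32}.$$
By Markov's inequality, $\Pr_{u'}(|\Phi|>e^{-\ell^2/128})\le2e^{-D/64}$.

We use (7) on this exceptional event and add the near pairs. The result is
$$\mathbb E_0\widetilde Z^2\le\exp\big(Te^{-\ell^2/128}\big)+2e^{-D/64+\kappa d}+e^{-d}.$$
This exceeds $1$ by a negligible amount, so (6) is negligible. ∎

### A.5 From random labels to all labels

Let $\mathrm{Err}(\mathbf w,\mathbf x,y)$ be the least number of examples with $y_tF(w_t,x_t)<\kappa$, minimized over directions of norm at most $2\omega$.

In the planted model, the planted directions meet this norm bound except with negligible probability. With these directions, an example is an error only if it is irregular, or $y_tS\le2\kappa$, or $|F-S|>\kappa$. By (I) and Claims 2 and 3, $\mathbb E\,\mathrm{Err}=O(\kappa T)$. By Claim 4, the same bound holds for uniform labels.

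Since $F$ is odd in $w$, negating $y_t$ has the same effect as negating $w_t$. Hence $\mathbb E_{\mathbf w}\mathrm{Err}(\mathbf w,\mathbf x,y)$ does not depend on $y$. By Markov's inequality, it is at most $\ell^{-7}T$ w.h.p. over $\mathbf x$.

Fix such an $\mathbf x$ and any $y$. Changing one $w_t$ changes $\mathrm{Err}$ by at most one. The bounded differences inequality gives
$$\Pr_{\mathbf w}(\mathrm{Err}>2\ell^{-7}T)\le\exp(-2\ell^{-14}T).$$
The queries contain $J$ independent choices of $\mathbf w$, and all of them fail with probability at most $e^{-2T}$. We take a union bound over the $2^T$ labelings. W.h.p. every labeling has a choice of block and directions with at most $2\ell^{-7}T=O(P/\ell^6)$ errors.

### A.6 Correcting the remaining errors

W.h.p. all queries satisfy $\|q_t\|^2\in[0.9d,1.1d]$, and $|q_s\cdot q_t|=O(\sqrt{d\ell})$ for $s\ne t$. We argue deterministically on this event.

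Partition the errors into as few sets as possible, each having a constant label and size at most $d/\ell^3$. For one such set $I$, let $z=d^{-1}\sum_{s\in I}\epsilon_sq_s$, with random signs $\epsilon_s$. In $z\cdot q_t$, the terms with $s\ne t$ have squares summing to $O(\ell^{-2})$. By Hoeffding's inequality and a union bound over $t$, some choice of signs gives
$$\tfrac12\le|z\cdot q_t|\le2\quad(t\in I),\qquad|z\cdot q_t|\le\tfrac1{40}\quad(t\notin I).$$
For this choice, $\|z\|^2=d^{-1}\sum_{s\in I}\epsilon_s\,z\cdot q_s\le2|I|/d\le1$.

One new head serves up to $d_h$ sets with the same label, with vectors $z_j$. We need $O(H/\ell^3)\le H-M$ such heads. Let $k=\lceil C_1\ell\rceil$ for a large constant $C_1$. For $|i|\le k$, token $(j,i)$ gets logit $i\,z_j\cdot q$ and value $4^{-k}(-1)^{k-i}\binom{2k}{k+i}$. Unused tokens get logit and value zero. There are enough tokens, and the logit scale is at most $k\le\beta$.

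By the binomial theorem, the output of this head is $\sum_j\sinh^{2k}(z_j\cdot q/2)$ divided by the softmax denominator. On the data, that denominator lies in $[1,ne^{2k}]$. So the output is at least $o_+=(4e)^{-2k}/n$ on the examples that the head serves. On all other examples it lies in $[0,\,n\,40^{-2k}]$.

Multiply each new head by $2H/o_+$ and by its label, and add these heads to $F$. We have $|F|\le\sum_h\delta_h/\sqrt p\le H$, while each error receives at least $2H$ in the right direction from its own head. For large $C_1$, the heads that do not serve an example change its output by at most
$$2H^2n^2(e/10)^{2k}\le\kappa/2.$$
All examples now satisfy $y_tf(E,q_t)\ge\kappa/2$.

Finally, $\sum_h\|Ev_h\|_\infty\le H+2H^2/o_+=d^{O(1)}$. Dividing the values by this bound gives margin $d^{-C_0}$. ∎

## B Proof of Proposition 2

Write $r=d_h$ and $L=\lceil\ln(100n/\gamma)\rceil=d^{o(1)}$. We may assume that $\varepsilon<1$. It suffices to prove the bound with $3\varepsilon$ in place of $\varepsilon$. At a cost of $P$ bits, we may round each $\bar\beta_h$ as in the proof of Corollary 1. This leaves $O(\ell)$ possible values.

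For each such value $\beta$, put
$$\rho=d^{-\varepsilon}/\Lambda(\beta),\qquad\eta=d^{-\varepsilon}\rho.$$
A head of logit scale at most $\beta$ has $A=KU^\top$ in (1). Here $U\in\mathbb R^{d\times r}$ has orthonormal columns, and the rows $k_i$ of $K\in\mathbb R^{n\times r}$ have norm at most $\beta$.

Fix an $\eta$-net of the matrices with orthonormal columns, for the norm given by the largest column norm. By the volume bound, it can be chosen within that set with at most $(3/\eta)^{dr}$ elements. Let $\widehat U$ denote a net point nearest to $U$.

*Step 1. Rough points are rare.* Put $\psi(z)=\max_ik_i\cdot z$, and let $e_1,\dots,e_r$ be the standard basis. Call $z\in\mathbb R^r$ *rough* for $K$ if, for some $j$,
$$\psi(z+\rho e_j)+\psi(z-\rho e_j)-2\psi(z)>1.$$
On a line parallel to $e_j$, the function $\psi$ is convex and $\beta$-Lipschitz, with fewer than $n$ kinks. The second difference above therefore has three properties.

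- It is at most $2\beta\rho$.
- It is nonnegative, and its integral is $\rho^2$ times the total change of slope. So it exceeds $1$ on a set of length at most $2\beta\rho^2$.
- It vanishes outside a set of length $2n\rho$.

Use the first, second or third property according to whether $\Lambda(\beta)$ equals $\beta$, $\sqrt{H\beta}$ or $Hn$. The standard Gaussian density is below $1/2$, so in each case
$$\Pr_{z\sim\mathcal N(0,I_r)}(z\text{ is rough for }K)\le rd^{-\varepsilon}/H.\tag{8}$$

*Step 2. They are rare uniformly.* Let $k=\lceil C_\varepsilon dr\rceil$ for a large constant $C_\varepsilon$. We claim that w.h.p., for every $\beta$, every net point $\widehat U$ and every admissible $K$, fewer than $k$ of the points $\widehat z_t=\widehat U^\top q_t$ are rough.

Fix $\beta$ and $\widehat U$. Extend the $\widehat z_t$ to a pool of $T'=\lceil4d^{\varepsilon/2}\rceil T$ independent standard Gaussian points. Suppose that some $K$ makes at least $k$ of the first $T$ points rough. By (8), the expected number of added points that are rough for this $K$ is $O(d^{1-\varepsilon/2}r^2\ell)\le k/2$. With conditional probability at least $1/2$, there are at most $k$ of them.

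Now condition on the pool and order it at random. The set of rough points is determined by the signs of the $T'rn^3$ affine functions of $K$ of the form
$$k_i\cdot(z+\rho e_j)+k_{i'}\cdot(z-\rho e_j)-2k_{i''}\cdot z-1.$$
By Lemma 1 in Appendix D, there are $e^{O(nr\ell)}$ possible sets.

Consider one such set, of size $s$. The event above requires at least $s'=\max(k,s-k)\ge s/2$ of its points to be among the first $T$. This has probability at most
$$2^s(T/T')^{s'}\le(4T/T')^{s'}\le d^{-\varepsilon k/2}.$$
So the claim fails for this $\beta$ and $\widehat U$ with probability at most $2e^{O(nr\ell)}d^{-\varepsilon k/2}$. There are $e^{O(dr\ell)}$ such pairs, and a large $C_\varepsilon$ proves the claim.

*Step 3. Rounding moves few examples far.* A $d\times d$ Gaussian matrix has operator norm above $2\sqrt d+s$ with probability at most $e^{-s^2/2}$ [7]. By a union bound, w.h.p. every $d$ queries form a matrix of norm at most $C\sqrt{d\ell}$. Then, for every vector $v$, fewer than $d$ queries have $|v\cdot q_t|>C\sqrt\ell\,\|v\|$.

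Apply this to the columns of $U-\widehat U$. For all but $dr$ examples,
$$\|U^\top q_t-\widehat z_t\|_1\le Cr\sqrt\ell\,\eta\le\rho/(L+1).\tag{9}$$
Together with Step 2, this gives every layer an exceptional set $X$ of $O(P)$ examples. For $t\notin X$, in every head, $\widehat z_t$ is not rough and (9) holds.

*Step 4. Outside $X$, the layer is nearly polynomial.* Fix a head and an example $t\notin X$. Let $i^*$ be the first index that maximizes $k_i\cdot\widehat z_t$. Put
$$\widehat g_i=(k_{i^*}-k_i)\cdot\widehat z_t,\qquad\nu_i=\min(\lfloor\widehat g_i\rfloor,L).$$
In the definition of roughness, bound one shifted value of $\psi$ from below using $k_i$, and the other using $k_{i^*}$. Since $\widehat z_t$ is not rough, this gives
$$\rho\,\|k_i-k_{i^*}\|_\infty\le1+\widehat g_i.$$
By (9), the true gaps $g_i=(k_{i^*}-k_i)\cdot U^\top q_t$ satisfy $|g_i-\widehat g_i|\le(1+\widehat g_i)/(L+1)$. Hence $|g_i-\nu_i|\le2$ if $\nu_i<L$, and $g_i\ge L-1$ if $\nu_i=L$.

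So the true logits fit the record $(i^*,\nu)$ in the sense of Lemma 2. Given the records of all heads, $f(E,q_t)$ is within $\gamma/2$ of a fixed polynomial of degree $O(L^2)$. The variables are the entries of the $U_h$, the $K_h$ and the value vectors $a_h$, and their number is between $P$ and $3P$. If the layer memorizes $y$, this polynomial has sign $y_t$.

*Step 5. Counting.* A memorized labeling is determined by four pieces of data.

1. The net points. These take at most $dr\sum_h\log_2\big(3d^{2\varepsilon}\Lambda(\bar\beta_h)\big)$ bits.
2. The set $X$ and its labels. Since $|X|=O(P)$ and $T=O(P\ell)$, these take $O(P\ln\ell)$ bits.
3. The records. Given its net point, the records of a head are determined by the signs of $Tn^2(L+1)$ affine functions of $K$. By Lemma 1, all records take $O(Hnr\ell)=o(P\ell)$ bits.
4. The signs of the polynomials from Step 4. By Lemma 1, these take $O(P\ln(L\ell))=o(P\ell)$ bits.

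The total is $dr\sum_h\log_2\Lambda(\bar\beta_h)+2\varepsilon P\log_2d+o(P\ell)$, as required. ∎

## C Proof of Proposition 3

We may assume that $\alpha=T/P\ge3$. For each head and example, let $i^*$ be the first index of a largest logit. Let $\nu_i$ be the gap to logit $i$, rounded down and capped at $L$. The logits fit this record.

The records of one head are determined by the signs of $Tn^2(L+1)$ quadratic polynomials in its $2dd_h$ key and query weights. By Lemma 1, the whole layer has at most $(C\alpha Hn^2L)^{2P}$ collections of records.

Given the records, Lemma 2 approximates each output to within $\gamma/2$ by a polynomial of degree $O(L^2)$ in the $H(2dd_h+d)\le3P$ weights. These polynomials have at most $(C\alpha L^2)^{3P}$ sign patterns.

If all $2^T$ labelings occur, then $\alpha\le5\log_2\alpha+O(\log(HnL))$. Hence $\alpha=O(\log(HnL))$. ∎

## D Additional Lemmas

**Lemma 1 (Warren [22], in the form given in [8]).** *Any $m$ real polynomials of degree at most $\Delta\ge1$ in $N$ variables take at most $\big(8e\Delta\max(m,N)/N\big)^N$ sign vectors in $\{-,0,+\}^m$.*

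Let $L=\lceil\ln(100n/\gamma)\rceil$. A *record* is a pair $(i^*,\nu)$ with $\nu\in\{0,\dots,L\}^n$ and $\nu_{i^*}=0$. A logit vector $\lambda$ *fits* the record if its gaps $g_i=\lambda_{i^*}-\lambda_i$ satisfy $|g_i-\nu_i|\le2$ when $\nu_i<L$, and $g_i\ge L-1$ when $\nu_i=L$.

**Lemma 2.** *For every record there is a polynomial map $\Pi:\mathbb R^n\to\mathbb R^n$ of degree $O(L^2)$ such that $\|\operatorname{Softmax}(\lambda)-\Pi(\lambda)\|_1\le\gamma/2$ whenever $\lambda$ fits the record.*

*Proof.* The softmax weights are $e^{-g_i}/\sum_je^{-g_j}$, and the denominator is at least one. Delete the indices with $\nu_i=L$ and renormalize. This changes the weight vector by at most $2ne^{1-L}$ in the $1$-norm.

For the remaining indices, write $e^{-g_i}=e^{-\nu_i}e^{-(g_i-\nu_i)}$. Replace the second factor by a Taylor polynomial of degree $O(L)$ with relative error at most $e^{-L}$ on $[-2,2]$. Call the result $p_i$.

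Summing over the remaining indices, the polynomial $Y=\sum_ip_i/\sum_ie^{-\nu_i}$ takes its value in $[e^{-3},e^3]$. On this interval,
$$e^{-3}\sum_{0\le j<\lceil e^6L\rceil}(1-e^{-3}Y)^j$$
approximates $1/Y$ with relative error at most $e^{-L}$. Multiplying it by $p_i/\sum_je^{-\nu_j}$ approximates the renormalized weight of token $i$ with relative error at most $4e^{-L}$.

The degree is $O(L^2)$, and the total error is at most $2ne^{1-L}+4e^{-L}\le\gamma/2$. ∎
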